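# Normalized Spectral Clustering on Random Samples: Consistency Implies the Root-n Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized spectral clustering divides $n$ random points by means of the second eigenvector of a graph Laplacian. For a fixed similarity function, the known convergence rates for this vector require the degree function $d$ to be bounded away from zero. We only assume $P(d\le t)=o(t)$ as $t\to0$. For every bounded, measurable, non-negative similarity with this property and a simple positive second eigenvalue, we show that the second eigenvector converges at the exact rate $n^{-1/2}$, with Gaussian fluctuations. It also converges uniformly on the sample at rate $n^{-1/2+\gamma}$ for every $\gamma>0$. For the usual similarity functions, both the degree condition and the simplicity of the eigenvalue are necessary for convergence in probability to any limit. So the second eigenvector either converges at rate $n^{-1/2}$ or does not converge.

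## 1 Introduction

A clustering algorithm sees a finite sample, but its output is usually read as a statement about the distribution $P$ behind the sample. To justify this reading, two questions have to be answered:

- For which distributions does the output stabilize as the sample grows?
- If it stabilizes, how large is the error at sample size $n$?

We study both questions for normalized spectral clustering with a fixed similarity function $k$. Our starting point is Theorem 5 of von Luxburg et al. (2004). It assumes that $k$ is bounded, that the degree function $d(x)=\int k(x,y)\,dP(y)$ is bounded away from zero, and that the second eigenvalue of the limit operator is non-zero and simple. It concludes that the second eigenvector converges almost surely in $L_2(P_n)$. The speed of convergence is left open there.

Rates were later obtained under additional regularity. Von Luxburg et al. (2008) prove uniform convergence for continuous, strictly positive $k$ on a compact space, with rates governed by covering numbers. For smooth similarities which are bounded below, Rosasco et al. (2010) and Zhao et al. (2023) give finite sample bounds of order $n^{-1/2}$, the latter in the uniform norm. Schiebinger et al. (2015) treat continuous positive semi-definite kernels on compact spaces. Dias (2026) allows certain discontinuous kernels on compact spaces and obtains the uniform rate $\sqrt{\log n/n}$ for a closely related normalization. All these results need $\inf d>0$, which already fails for a Gaussian kernel on a mixture of Gaussians. Diao et al. (2016) prove convergence of normalized Laplacians in the sense of graph limits assuming only $d>0$, and qualitative convergence of partitions under further hypotheses. Central limit theorems are known for kernel matrices without empirical normalization (Koltchinskii, 1998; Koltchinskii and Giné, 2000), for random dot product graphs (Tang and Priebe, 2018), and for eigenvalues under a shrinking bandwidth (Li et al., 2025).

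The aim of this paper is to determine the exact condition for convergence, and the exact rate under this condition. Theorem 10 shows that $P(d\le t)=o(t)$ suffices for a central limit theorem for eigenvectors and eigenvalues, and for uniform convergence at almost the same rate. It needs no topology, smoothness or positive definiteness. Theorem 12 shows that, for the usual similarity functions, mere consistency of the second eigenvector already implies these conclusions.

Some ingredients have earlier sources. The condition $P(d\le t)=o(t)$ appears in the connectivity criterion of Hladký and Viswanathan (2023) for random graphs sampled from a graphon. The harm done by weakly attached vertices is familiar from regularized spectral clustering (Zhang and Rohe, 2018). Calder and García Trillos (2022) also combine rough convergence of eigenvalues with a residual bound for a trial vector. The step which makes this strategy work here is Proposition 6: the degree condition forces the eigenfunctions of the random walk to grow more slowly than every power of $1/d$.

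## 2 Background and notations

Let $(\mathcal X,\mathcal B,P)$ be a probability space and $k:\mathcal X\times\mathcal X\to[0,1]$ a symmetric measurable function. Non-negativity is also the standing assumption of von Luxburg et al. (2004), and the upper bound $1$ is only a choice of scale. The points $X_1,X_2,\dots$ are independent with law $P$. We write $P_n$ for the empirical distribution, $P_nf=\int f\,dP_n$, and $\Pr$ for probabilities concerning the sample. Put
$$Kf(x)=\int k(x,y)f(y)\,dP(y),\qquad K_nf(x)=\int k(x,y)f(y)\,dP_n(y),$$
and $d=K1$, $d_n=K_n1$. We assume throughout that $d(x)>0$ for all $x$.

The inner product and norm of $L_2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_i u_iv_i$, its norm $\|\cdot\|_n$, and $\|v\|_{n,\infty}=\max_i|v_i|$. Where a vector is expected, a function stands for its values on the sample. For random vectors, $o_P$ and $O_P$ refer to $\|\cdot\|_n$. Constants $C$ may change from line to line, and depend neither on $n$ nor on the sample.

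For a bounded self-adjoint operator $M$ let
$$\lambda_j^+(M)=\max\Big(0,\ \sup_{\dim V=j}\ \min_{f\in V,\ \|f\|=1}\langle f,Mf\rangle\Big).$$
If $M$ is compact, this is its $j$-th largest positive eigenvalue, counted with multiplicity, or $0$ if there is none. We will use the following known facts.

**Proposition 1 (Tools from operator theory and probability).**

1. **Schur test:** *If $q\ge0$ is a symmetric kernel and $\int q(x,y)w(y)\,d\nu(y)\le c\,w(x)$ for some function $w>0$, then the integral operator with kernel $q$ has norm at most $c$ on $L_2(\nu)$.*
2. **Weyl's inequality:** $|\lambda_j^+(M)-\lambda_j^+(M')|\le\|M-M'\|$.
3. **Kernel matrices:** *Let $M$ be the integral operator of a symmetric kernel $q\in L_2(P\otimes P)$. Let $M_n$ have entries $q(X_i,X_j)/n$ off the diagonal and $0$ on it. Then $\lambda_j^+(M_n)\to\lambda_j^+(M)$ a.s. for each $j$ (Koltchinskii and Giné, 2000, Theorem 3.1).*
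4. **Moments of sums:** *For iid centered $\xi_j$ and $p\ge2$, we have $E|\sum_{j\le n}\xi_j|^p\le C_p\big(nE|\xi_1|^p+(nE\xi_1^2)^{p/2}\big)$ (Rosenthal, 1970).*
5. **Central limit theorem:** *For iid centered, square-integrable elements $\xi_j$ of a separable Hilbert space, $n^{-1/2}\sum_{j\le n}\xi_j$ converges in distribution to the centered Gaussian element with the covariance of $\xi_1$ (Ledoux and Talagrand, 1991, Chapter 10).*

## 3 Speed of convergence of the normalized Laplacian

In this section we prove the positive results. We first show that points of small degree have little influence on the spectrum. We then build an approximate eigenvector from each limit eigenfunction and correct it to first order.

### 3.1 The operators and the degree conditions

Let $T$ be the integral operator on $L_2(P)$ with kernel $h(x,y)=k(x,y)/\sqrt{d(x)d(y)}$. The normalized Laplacian of the sample is $I-H_n$, where
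$$(H_n)_{ij}=\frac{k(X_i,X_j)}{n\sqrt{d_n(X_i)d_n(X_j)}}\qquad(0/0:=0).$$
We have $T\sqrt d=\sqrt d$ and $H_n\sqrt{d_n}=\sqrt{d_n}$, so both operators are contractions by the Schur test.

Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\dots$ be the eigenvalues of $H_n$. Let $\Phi_{n,j}$ be any measurable choice of corresponding eigenvectors, orthonormal for $\langle\cdot,\cdot\rangle_n$, such that $\sqrt{d_n}$ is a multiple of $\Phi_{n,1}$. Put $\lambda_j=\lambda_j^+(T)$. Then $\lambda_1=1$, and $\lambda_2$ is the positive part of the supremum of $\langle f,Tf\rangle$ over unit vectors $f\perp\sqrt d$.

We consider a weak and a strong degree condition:
$$\text{(W)}\quad P(d\le t)=o(t)\ \text{ as }t\to0,\qquad\qquad\text{(S)}\quad\int\frac{dP}{d}<\infty .$$
Since $P(d\le t)/t\le\int_{\{d\le t\}}d^{-1}dP$, condition (S) implies (W). To treat both at once, we say that a sequence of events holds **asymptotically** if their probabilities tend to $1$ and, in case (S) is satisfied, almost surely all but finitely many of them occur.

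The first statement needs neither condition.

**Proposition 2 ($H_n$ converges to $T$ on each function).** *Almost surely $\|d_n-d\|_{n,\infty}\to0$. For each $f\in L_2(P)$, almost surely $\|H_nf-Tf\|_n\to0$.*

*Proof.* For bounded $g$ we have $\|K_ng-Kg\|_{n,\infty}\to0$ a.s. As in Proposition 2 of von Luxburg et al. (2004), this follows from Hoeffding's inequality conditionally on $X_i$, a union bound over $i$, and the Borel-Cantelli lemma. The case $g=1$ is the first claim.

Suppose that $|f|\le1$ and that $f=0$ on $\{d\le t\}$ for some $t>0$. Then $K_n(f/\sqrt{d_n})-K(f/\sqrt d)\to0$ uniformly on the sample. For every $s>0$, it follows that $H_nf-Tf\to0$ uniformly over the sample points with $d>s$. At the other sample points, for large $n$,
$$|H_nf|\le\sqrt{2d_n/t}\le2\sqrt{s/t},\qquad |Tf|\le\sqrt{s/t}.$$
Letting $s\to0$ proves the claim for such $f$. These functions span a dense subspace. If $g$ lies in this subspace and $f\in L_2(P)$ is arbitrary, the law of large numbers gives $\limsup_n\|H_nf-Tf\|_n\le2\|f-g\|$ a.s. ∎

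### 3.2 The empirical degrees have small relative error

**Proposition 3 (Degrees on the sample).** *Assume (W) and let $0<\varepsilon\le1/2$. There is $t>0$ such that $P(d\le s)\le\varepsilon s$ for all $s\le t$ and, asymptotically,*

1. *$n\,d(X_i)\ge1/\varepsilon$ for all $i\le n$;*
2. *$|d_n(X_i)/d(X_i)-1|\le\varepsilon$ for all $i\le n$;*
3. *$P_n(d\le s)\le\varepsilon s$ for all $s\le t$.*

*Proof.* Statement 1 fails with probability at most $nP(d\le1/(\varepsilon n))\to0$. Under (S), the Borel-Cantelli lemma gives $1/d(X_n)=o(n)$ a.s., and hence $\max_{i\le n}1/d(X_i)=o(n)$ a.s.

For statement 2, condition on $X_i$ and put $\delta=d(X_i)$ and $\eta=\varepsilon/2$. Let $Y_m$ be the sum of the first $m$ terms of the sequence $(k(X_i,X_j))_{j\ne i}$. These terms lie in $[0,1]$ and have mean $\delta$. Therefore $\exp(\theta(Y_m-m\delta)-m\delta\theta^2)$ is a supermartingale for $|\theta|\le1$. The maximal inequality with $\theta=\pm\eta/2$ gives
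$$\Pr\big(|Y_m-m\delta|\ge\eta m\delta\text{ for some }m\ge N\ \big|\ X_i\big)\le2e^{-\eta^2N\delta/4}.\tag{1}$$
If $|Y_{n-1}-(n-1)\delta|<\eta(n-1)\delta$, then $|d_n(X_i)/\delta-1|\le\eta+1/(n\delta)$. By statement 1, applied with $\eta$, the right side is asymptotically at most $\varepsilon$ for all $i\le n$. For each $c>0$, (W) and dominated convergence yield
$$n\int e^{-cnd}\,dP=\int_0^\infty nP\big(d\le u/(cn)\big)\,e^{-u}\,du\to0 .$$
So (1) with $N=n-1$ and a union bound prove statement 2 with probability tending to one.

Under (S), use (1) with $N=i-1$. The unconditional probabilities are summable over $i$, because $\sum_{N\ge1}e^{-cNd}\le1/(cd)$. Thus almost surely all but finitely many indices $i$ satisfy the required bound on $Y_{n-1}$ for all $n\ge i$. The law of large numbers takes care of the remaining indices.

For statement 3, choose $t$ with $P(d\le s)\le\varepsilon s/4$ for $s\le t$, and put $s_j=2^{-j}t$. By monotonicity it suffices to show $P_n(d\le s_j)\le\varepsilon s_j/2$ for all $j\ge0$. By Chebyshev's inequality, the $j$-th of these bounds fails with probability at most $4/(\varepsilon ns_j)$. For any $N$, the total failure probability is therefore at most
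$$\sum_{j:\ s_j\ge N/n}\frac4{\varepsilon ns_j}+nP(d\le N/n)\le\frac8{\varepsilon N}+o(1).$$
As $N$ is arbitrary, it tends to zero. Under (S), also require $\int_{\{d\le t\}}d^{-1}dP<\varepsilon$, and apply the law of large numbers to the bound $P_n(d\le s)/s\le\int_{\{d\le t\}}d^{-1}dP_n$. ∎

### 3.3 Points of small degree have little influence

**Proposition 4 (Tail estimates).** *Assume (W). Take $\varepsilon$ and $t$ as in Proposition 3, and let $A=\{d\le t\}$. For $0<a<1$, the function $d^{-a}$ is integrable, and*
$$K(d^{-a})\le C_a\,d^{1-a},\qquad K(1_Ad^{-a})\le\frac{\varepsilon^a}{1-a}\,d^{1-a}.\tag{2}$$
*In particular $T1_A\le2\sqrt\varepsilon$. Asymptotically, $H_n1_A\le3\sqrt\varepsilon$ and*
$$\|H_nv\|_{n,\infty}\le3\sqrt\varepsilon\,\|v\|_{n,\infty}+\sqrt{2/t}\,\|v\|_n\quad\text{for all }v\in\mathbb R^n.\tag{3}$$

*Proof.* We use Kolmogorov's classical estimate for functions in weak $L_1$. Let $\nu$ be a probability measure with $\nu(d\le s)\le\varepsilon s$ for $s\le t$, and let $0\le w\le1$. Integration over level sets gives
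$$\int w\,1_Ad^{-a}\,d\nu\le\int_0^\infty\min\Big(\int w\,d\nu,\ \varepsilon u^{-1/a}\Big)du=\frac{\varepsilon^a}{1-a}\Big(\int w\,d\nu\Big)^{1-a}.\tag{4}$$
The choice $\nu=P$, $w=k(x,\cdot)$ gives the second bound in (2). Inequality (4) also holds for $\nu=P$ with $t=1$ and with $\sup_sP(d\le s)/s<\infty$ in place of $\varepsilon$. This gives the first bound and, for $w=1$, the integrability of $d^{-a}$.

On the events of Proposition 3 we may take $\nu=P_n$ and $a=1/2$. Since $d_n\ge d/2$ on the sample,
$$H_n1_A\le\sqrt2\,d_n^{-1/2}K_n(1_Ad^{-1/2})\le3\sqrt\varepsilon .$$
By the Cauchy-Schwarz inequality and $k^2\le k$,
$$|H_n(1_{A^c}v)|\le\sqrt{2/t}\;d_n^{-1/2}K_n|v|\le\sqrt{2/t}\,\|v\|_n.$$
Together these imply (3). ∎

**Proposition 5 (Convergence of the eigenvalues).** *Assume (W). Then $T$ is compact. For each $j$ and $\eta>0$, asymptotically $|\lambda_j^+(H_n)-\lambda_j|\le\eta$.*

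*Proof.* Take $\varepsilon,t,A$ as above, and let $M$ be the operator with kernel $q=h\,(1-1_{A\times A})$. The Schur test with $w=1$ gives $\|T-M\|\le2\sqrt\varepsilon$. If $d(x)>t$, then $h(x,y)^2\le k(x,y)/(t\,d(y))$. By symmetry, $\iint q^2\,dP\,dP\le2/t$. So $T$ is a norm limit of Hilbert-Schmidt operators and is compact.

We now pass from $H_n$ to the matrix $M_n$ of Proposition 1.3 in three steps. Deleting the $A\times A$ block changes $H_n$ by at most $3\sqrt\varepsilon$ in norm, by the Schur test. Replacing $d_n$ by $d$ in the remaining entries multiplies each of them by a factor in $[1-\varepsilon,1+\varepsilon]$. This change is entrywise dominated by $\varepsilon H_n$, so its norm is at most $\varepsilon$. Deleting the diagonal costs at most $1/(nt)$. Hence, asymptotically,
$$|\lambda_j^+(H_n)-\lambda_j|\le5\sqrt\varepsilon+\varepsilon+\frac1{nt}+|\lambda_j^+(M_n)-\lambda_j^+(M)|.$$
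The last term tends to zero a.s., and $\varepsilon$ is arbitrary. ∎

For an eigenfunction $\Phi$ of $T$ we write $\varphi=\Phi/\sqrt d$. This is the corresponding eigenfunction of the random walk operator $d^{-1}K$.

**Proposition 6 (Eigenfunctions grow slowly).** *Assume (W). Let $T\Phi=\lambda\Phi$ with $\lambda>0$ and $\|\Phi\|=1$. After a modification on a null set, $K\varphi=\lambda d\varphi$ holds everywhere, and*
$$|\varphi|\le C_a\,d^{-a}\quad\text{for every }a>0 .$$
*In particular, $\Phi$ is bounded and $\varphi\in L_p(P)$ for all $p<\infty$.*

*Proof.* Since $d\le1$, we may assume $a\le1/2$. Put $w=d^{1/2-a}$. Choose $\varepsilon$ with $2\varepsilon^a\le\lambda/2$, and take the corresponding $t$ and $A$. By (2), $T(1_Aw)\le(\lambda/2)w$. The operator $T_A=1_AT1_A$ has a non-negative kernel and norm at most $2\sqrt\varepsilon\le\lambda/2$. With $g=T(1_{A^c}\Phi)$, the eigenvalue equation gives
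$$1_A\Phi=\sum_{m\ge0}\lambda^{-m-1}T_A^m(1_Ag)\quad\text{in }L_2(P).$$
Suppose that $|g|\le bw$ for a constant $b$. The series then shows $1_A|\Phi|\le2bw/\lambda$, and so
$$\lambda|\Phi|\le|g|+T(1_A|\Phi|)\le2bw\quad\text{a.e.}$$

We always have $|g|\le(td)^{-1/2}K|\Phi|$. The Cauchy-Schwarz inequality gives $K|\Phi|\le\sqrt d$, so the supposition is true for $a=1/2$. Thus $\Phi$ is essentially bounded. This in turn gives $K|\Phi|\le Cd$ and $|g|\le C\sqrt d\le Cw$, so the supposition is true for every $a$.

Finally, replace $\Phi$ by the pointwise defined function $T\Phi/\lambda$. Since $Tw\le C_aw$ by (2), the bounds and the eigenvalue equation then hold everywhere. The integrability of $|\varphi|^p$ follows from Proposition 4. ∎

We always use this version of an eigenfunction.

### 3.4 Construction of approximate eigenvectors

Let $\mathcal H$ be the space of all $F\in L_2(P\otimes P)$ with $\int F(x,y)\,dP(y)=0$ for almost every $x$. Bounded operators on $L_2(P)$ act on $\mathcal H$ through the first variable. We write $(f\otimes g)(x,y)=f(x)g(y)$. For $F\in\mathcal H$ define a random vector and a random function by
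$$(G_nF)_i=\frac1{\sqrt n}\sum_{j\le n,\ j\ne i}F(X_i,X_j),\qquad Z_nF=\frac1{\sqrt n}\sum_{j\le n}F(\cdot,X_j).$$
The summands are orthogonal, so $E\|G_nF\|_n^2$ and $E\|Z_nF\|^2$ are at most $\iint F^2\,dP\,dP$.

**Proposition 7 (From the sample to $L_2(P)$).** *For $F\in\mathcal H$ and $f\in L_2(P)$, each of*
$$H_nG_nF-G_nTF,\qquad\langle G_nF,f\rangle_n-\langle Z_nF,f\rangle,\qquad\|G_nF\|_n-\|Z_nF\|$$
*is $o_P(1)$.*

*Proof.* By the second moment bounds, and because $H_n$ and $T$ are contractions, it suffices to consider $F$ in a dense subset of $\mathcal H$. Take a finite sum $F=\sum_lf_l\otimes g_l$ with $f_l\in L_2(P)$ and with $g_l$ bounded and centered. Then $Z_nF=\sum_l(\sqrt nP_ng_l)f_l$, and the coefficients are $O_P(1)$. On the sample, $G_nF$ differs from this function by $n^{-1/2}\sum_lf_lg_l=o_P(1)$. The same applies to $TF=\sum_lTf_l\otimes g_l$. The first claim now follows from Proposition 2, and the other two from the law of large numbers. ∎

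Given $\lambda,\Phi,\varphi$ as in Proposition 6, we define a trial vector and its residual by
$$u_n=\sqrt{d_n}\,\varphi,\qquad\rho_n=(H_n-\lambda)u_n .$$
The factor $\sqrt{d_n}$ cancels the empirical degree inside the sum which defines $H_nu_n$. Up to a prefactor, each entry of the residual is then an average of conditionally independent terms. The relevant kernels are
$$R(x,y)=\frac{k(x,y)\,(\varphi(y)-\lambda\varphi(x))}{\sqrt{d(x)}},\qquad U(x,y)=\frac{(k(x,y)-d(x))\,\varphi(x)}{2\sqrt{d(x)}}.$$

**Proposition 8 (The residual is small).** *Assume (W). Then $R,U\in\mathcal H$, and*
$$\sqrt n\,\rho_n=G_nR+o_P(1),\qquad\sqrt n\,(u_n-\Phi)=G_nU+o_P(1).$$
*For every $\gamma>0$, asymptotically $\|\rho_n\|_{n,\infty}+\|u_n-\Phi\|_{n,\infty}\le n^{-1/2+\gamma}$.*

*Proof.* Let $F$ be $R$ or $U$. Since $K\varphi=\lambda d\varphi$ and $K1=d$, the function $F(x,\cdot)$ is centered for every $x$. Let $q\ge2$ and $0<a<1/q$. We have $k^q\le k$ and $\int|k(x,y)-d(x)|^q\,dP(y)\le2d(x)$. Proposition 6 and (2) therefore give
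$$\int|F(x,y)|^q\,dP(y)\le C\,d(x)^{1-q/2-qa}.\tag{5}$$
For $q=2$ the right side is $Cd^{-2a}$, which is integrable. So $F\in\mathcal H$.

When all $d_n(X_i)$ are positive, direct substitution gives
$$\sqrt n\,(\rho_n)_i=\sqrt{\frac{d(X_i)}{d_n(X_i)}}\ \Big((G_nR)_i+\frac{R(X_i,X_i)}{\sqrt n}\Big),$$
$$\sqrt n\,(u_n-\Phi)_i=\frac{2\sqrt{d(X_i)}}{\sqrt{d_n(X_i)}+\sqrt{d(X_i)}}\ \Big((G_nU)_i+\frac{U(X_i,X_i)}{\sqrt n}\Big).$$
By Proposition 3.2, both prefactors tend to $1$ uniformly in $i$. Both diagonal terms are bounded by $|\varphi(X_i)|/\sqrt{n\,d(X_i)}$. By Proposition 3.1 and $\varphi\in L_2(P)$, this vector is $o_P(1)$. The two expansions follow.

For the uniform bound, Propositions 3.1 and 6 show that the diagonal terms are asymptotically at most $Cn^{\gamma/2}$. Let $p\ge2$ and $a=1/(2p)$. If $d(x)\ge1/n$, then (5) bounds the $p$-th moment of $F(x,\cdot)$ by $Cn^{(p-1)/2}$ and its second moment by $Cn^{1/p}$. Rosenthal's inequality gives $E(|(G_nF)_i|^p\mid X_i)\le C\sqrt n$ on the event $d(X_i)\ge1/n$. Hence
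$$\Pr\big(d(X_i)\ge1/n\text{ and }|(G_nF)_i|>n^{\gamma/2}\text{ for some }i\le n\big)\le Cn^{3/2-p\gamma/2}.$$
For large $p$ this is summable in $n$. Together with Proposition 3, this proves the last claim. ∎

### 3.5 Convergence of the eigenvectors

We begin with eigenvalues of arbitrary multiplicity. Their fluctuations are described by the unnormalized limit Laplacian $\Lambda f=d\cdot f-Kf$. Note that $\int\Lambda f\,dP=0$.

**Proposition 9 (Convergence of the eigenspaces).** *Assume (W). Let $\lambda>0$ be an eigenvalue of $T$, and let $\Phi^1,\dots,\Phi^m$ be an orthonormal basis of its eigenspace. Put $J=\{j:\lambda_j=\lambda\}$, and let $\Pi_n$ be the orthogonal projection on the span of the $\Phi_{n,j}$, $j\in J$.*

1. *For each unit vector $\Phi$ in the eigenspace, $\Pi_n\Phi-\Phi=O_P(n^{-1/2})$. For every $\gamma>0$, asymptotically $\|\Pi_n\Phi-\Phi\|_{n,\infty}\le n^{-1/2+\gamma}$ and $\max_{j\in J}\|\Phi_{n,j}\|_{n,\infty}\le C$.*
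2. *The numbers $\sqrt n(\lambda_{n,j}-\lambda)$, $j\in J$, differ by $o_P(1)$ from the ordered eigenvalues of the matrix $(\sqrt nP_n\psi_{\alpha\beta})_{\alpha,\beta\le m}$, where $\psi_{\alpha\beta}=\lambda\Lambda(\varphi^\alpha\varphi^\beta)$.*

*Proof.* By Proposition 5 there is $\Delta>0$ such that, asymptotically, $|\lambda_{n,j}-\lambda|\ge2\Delta$ for all $j\notin J$. Expansion in the eigenbasis of $H_n$ then shows
$$\|v-\Pi_nv\|_n\le\Delta^{-1}\|(H_n-\mu)v\|_n\qquad\text{for all }v\text{ and }|\mu-\lambda|\le\Delta.\tag{6}$$
Consequently $\|\Phi-\Pi_n\Phi\|_n\le\|\Phi-u_n\|_n+\|\rho_n\|_n/\Delta=O_P(n^{-1/2})$.

Next, (3) with $3\sqrt\varepsilon\le\lambda/2$ shows that, asymptotically,
$$\|v\|_{n,\infty}\le C\big(\|v\|_n+\|(H_n-\lambda)v\|_{n,\infty}\big)\quad\text{for all }v.\tag{7}$$
Take $v=\Phi_{n,j}$ with $j\in J$. By Proposition 5, the last term can be absorbed on the left, so $\|\Phi_{n,j}\|_{n,\infty}\le C$. It follows that $\|\Pi_nv\|_{n,\infty}\le C\|v\|_n$ for all $v$. Now apply (6) and (7) to $v=u_n-\Pi_nu_n$, for which $(H_n-\lambda)v=\rho_n-\Pi_n\rho_n$. This gives $\|v\|_{n,\infty}\le C\|\rho_n\|_{n,\infty}$, and therefore
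$$\|\Phi-\Pi_n\Phi\|_{n,\infty}\le C\big(\|\rho_n\|_{n,\infty}+\|u_n-\Phi\|_{n,\infty}\big).\tag{8}$$
Proposition 8, applied with $\gamma/2$, completes part 1.

For part 2, let $u_n^\alpha,\rho_n^\alpha,R^\alpha$ be the objects associated with $\Phi^\alpha$. From $K\varphi^\alpha=\lambda d\varphi^\alpha$ we get
$$\langle\Phi^\alpha,R^\beta(\cdot,y)\rangle=\varphi^\beta(y)K\varphi^\alpha(y)-\lambda K(\varphi^\alpha\varphi^\beta)(y)=\psi_{\alpha\beta}(y).\tag{9}$$
The vectors $\Pi_nu_n^\alpha=\Phi^\alpha+o_P(1)$ have Gram matrix $I+o_P(1)$. With probability tending to one, they thus form a basis of the range of $\Pi_n$. By Propositions 7 and 8, the quadratic form of $\sqrt n(H_n-\lambda)$ has in this basis the entries
$$\sqrt n\,\langle\Pi_nu_n^\alpha,\rho_n^\beta\rangle_n=\langle\Phi^\alpha,Z_nR^\beta\rangle+o_P(1)=\sqrt nP_n\psi_{\alpha\beta}+o_P(1).$$
These entries are $O_P(1)$, so orthonormalizing the basis changes them by $o_P(1)$. ∎

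Now suppose that $\lambda$ is simple, with unit eigenfunction $\Phi$. Let $\Pi$ be the projection on $\Phi$. Let $B$ be the bounded operator which equals $(\lambda-T)^{-1}$ on $\Phi^\perp$ and vanishes on $\Phi$. The influence of a sample point $y$ on the eigenvector will turn out to be $\Psi(\cdot,y)$, where
$$\Psi=BR+(I-\Pi)U-\tfrac12\,\Phi\otimes(\Phi^2-1)\ \in\mathcal H .$$

**Theorem 10 (Speed of convergence of normalized spectral clustering).** *Let $k:\mathcal X\times\mathcal X\to[0,1]$ be symmetric and measurable, and assume $P(d\le t)=o(t)$ as $t\to0$. Let $\lambda=\lambda_r>0$ be a simple eigenvalue of $T$ with unit eigenfunction $\Phi$. Choose the sign of $\Phi_{n,r}$ so that $\langle\Phi_{n,r},\Phi\rangle_n\ge0$. Then:*

1. *For every $\gamma>0$, with probability tending to one,*
$$\|\Phi_{n,r}-\Phi\|_{n,\infty}\le n^{-1/2+\gamma}.$$
*If $\int d^{-1}dP<\infty$, this holds almost surely for all large $n$.*
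2. *We have $\sqrt n(\Phi_{n,r}-\Phi)=G_n\Psi+o_P(1)$, and*
$$\sqrt n\,\|\Phi_{n,r}-\Phi\|_n\to\|Z\|\quad\text{in distribution},$$
*where $Z$ is the centered Gaussian element of $L_2(P)$ with the covariance of $\Psi(\cdot,X_1)$. If $r\ge2$, then $\|Z\|>0$ a.s., so the rate $n^{-1/2}$ is exact.*
3. *$\sqrt n(\lambda_{n,r}-\lambda)$ converges in distribution to $N\big(0,\lambda^2\|\Lambda(\varphi^2)\|^2\big)$.*

*Proof.* Part 3 is Proposition 9.2 with $m=1$.

For part 1, write $\Pi_n\Phi=c_n\Phi_{n,r}$, where $c_n=\|\Pi_n\Phi\|_n$ by the choice of sign. Then
$$|c_n-1|\le\|\Pi_n\Phi-\Phi\|_n+|P_n\Phi^2-1|.$$
As $\Phi$ is bounded, the last term is a.s. $O(\sqrt{\log n/n})$ by Hoeffding's inequality. Since $\Phi_{n,r}-\Phi=(\Pi_n\Phi-\Phi)+(1-c_n)\Phi_{n,r}$, the claim follows from Proposition 9.1.

For part 2 we correct the trial vector. Put
$$v_n=u_n+n^{-1/2}G_n(\Psi-U).$$
By Proposition 8,
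$$v_n=\Phi+n^{-1/2}G_n\Psi+o_P(n^{-1/2}).\tag{10}$$
We show that $v_n$ is a unit eigenvector up to errors of order $o_P(n^{-1/2})$.

The definition of $\Psi$ gives $(T-\lambda)(\Psi-U)=-(I-\Pi)R$. By (9), $\Pi R=\Phi\otimes\psi$ with $\psi=\lambda\Lambda(\varphi^2)$. Propositions 7 and 8 now yield
$$\sqrt n(H_n-\lambda)v_n=G_nR-G_n(I-\Pi)R+o_P(1)=(\sqrt nP_n\psi)\,\Phi+o_P(1).$$
With $\mu_n=\lambda+P_n\psi$, this and (10) give $(H_n-\mu_n)v_n=o_P(n^{-1/2})$. By (6), $v_n-\Pi_nv_n=o_P(n^{-1/2})$.

Furthermore, $\langle\Psi(\cdot,y),\Phi\rangle=-\frac12(\Phi(y)^2-1)$. So (10) and Proposition 7 imply
$$\|v_n\|_n^2=P_n\Phi^2+2n^{-1/2}\langle Z_n\Psi,\Phi\rangle+o_P(n^{-1/2})=1+o_P(n^{-1/2}).$$
By part 1, $\langle v_n,\Phi_{n,r}\rangle_n\to1$ in probability, which fixes the sign. Hence $v_n=\Phi_{n,r}+o_P(n^{-1/2})$, and (10) is the claimed expansion. The limit law follows from Propositions 7 and 1.5. The latter applies because $\Psi$, being a limit of finite sums of products, has almost all its sections in a separable subspace.

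It remains to see that $Z\ne0$ for $r\ge2$. In this case $\lambda<1$, so $\sqrt d\perp\Phi$ and $B\sqrt d=\sqrt d/(\lambda-1)$. Direct integration gives
$$\langle R(\cdot,y),\sqrt d\rangle=(1-\lambda^2)\,d(y)\varphi(y),\qquad\langle U(\cdot,y),\sqrt d\rangle=\tfrac\lambda2\,d(y)\varphi(y).$$
Thus $\langle\Psi(\cdot,y),\sqrt d\rangle=-(1+\lambda/2)\,d(y)\varphi(y)$, and the normal variable $\langle Z,\sqrt d\rangle$ has positive variance. ∎

Let us compare this with the setting $\inf d>0$ of von Luxburg et al. (2004). There (S) holds trivially, so part 1 strengthens their almost sure convergence in $L_2(P_n)$ to uniform convergence with a rate. In that setting $R$ and $U$ are bounded, and Hoeffding's inequality can replace Rosenthal's in Proposition 8. By (8), the uniform error is then almost surely $O(\sqrt{\log n/n})$, without any continuity or covering assumption.

## 4 Necessity of the assumptions

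We now show that the assumptions of Theorem 10 are forced by consistency. In this section we require
$$k(x,x)\ge\kappa>0\quad\text{for all }x.\tag{11}$$
This is true for every similarity which is a function of a distance and is positive at distance zero.

**Proposition 11 (Outliers close the spectral gap).** *Assume (11) and let $0<\eta<1/2$. If (W) fails, then $\limsup_n\Pr(\lambda_{n,2}>1-2\eta)>0$. If (S) fails, then with probability at least $1/2$ we have $\lambda_{n,2}>1-2\eta$ for infinitely many $n$.*

*Proof.* Call $i\le n$ *isolated at time $n$* if $\sum_{j\le n,\,j\ne i}k(X_i,X_j)\le\eta\kappa$. For such an $i$, the unit vector $e$ supported on $i$ satisfies
$$\langle e,H_ne\rangle_n=\frac{k(X_i,X_i)}{n\,d_n(X_i)}\ge1-\eta,\qquad\langle e,\Phi_{n,1}\rangle_n^2=\frac{d_n(X_i)}{\sum_jd_n(X_j)}\le\frac2{n\kappa}.$$
Expanding $e$ in the eigenbasis gives $\lambda_2^+(H_n)\ge1-\eta-2/(n\kappa)$. So it suffices to find isolated points. Put $\delta=\eta\kappa/4$.

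If (W) fails, there are $c>0$ and $t_m\downarrow0$ with $P(d\le t_m)\ge ct_m$. Let $n=\lfloor\delta/t_m\rfloor$, and let $I$ be the first index with $d(X_I)\le t_m$. Then
$$\Pr(I\le n)\ge1-(1-ct_m)^n\to1-e^{-c\delta}>0.$$
Condition on $I\le n$ and on the values of $I$ and $X_I$. Every other point then has law $P$ or $P(\cdot\mid d>t_m)$, and for large $m$ both laws are bounded by $2P$. The conditional expectation of $\sum_{j\le n,\,j\ne I}k(X_I,X_j)$ is thus at most $2nt_m\le\eta\kappa/2$. By Markov's inequality, $I$ is isolated at time $n$ with conditional probability at least $1/2$.

If (S) fails, then $\sum_nP(d\le\delta/n)=\infty$. Take any $N$ with $P(d\le\delta/N)\le1/2$. The first index $I\ge N$ with $d(X_I)\le\delta/I$ is a.s. finite. The same conditioning shows that $I$ is isolated at time $I$ with probability at least $1/2$. So with probability at least $1/2$ there is an isolated point at some time $n\ge N$. These events decrease in $N$, and the claim follows. ∎

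We call $(k,P)$ *connected* if $Tf=f$ holds only for multiples of $\sqrt d$. A strictly positive $k$ always has this property, because
$$\langle f,f-Tf\rangle=\frac12\iint k(x,y)\Big(\frac{f(x)}{\sqrt{d(x)}}-\frac{f(y)}{\sqrt{d(y)}}\Big)^2dP(x)\,dP(y).$$

**Theorem 12 (Consistency implies the root-n rate).** *Assume that (11) holds, that $(k,P)$ is connected, and that $\lambda_2>0$. The following are equivalent.*

- (a) *There are $f\in L_2(P)$ and random signs $a_n$ such that $\|a_n\Phi_{n,2}-f\|_n\to0$ in probability.*
- (b) *$P(d\le t)=o(t)$ as $t\to0$, and $\lambda_2$ is a simple eigenvalue of $T$.*
- (c) *There are $f\in L_2(P)$ and random signs $a_n$ such that $\sqrt n\,\|a_n\Phi_{n,2}-f\|_n$ converges in distribution to the norm of a non-zero centered Gaussian element of $L_2(P)$, and $\|a_n\Phi_{n,2}-f\|_{n,\infty}=O_P(n^{-1/2+\gamma})$ for every $\gamma>0$.*

*Moreover, (a) holds with almost sure convergence if and only if $\int d^{-1}dP<\infty$ and $\lambda_2$ is simple.*

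*Proof.* Theorem 10 shows that (b) implies (c), and (c) clearly implies (a). Assume (a).

*The degree condition.* The law of large numbers gives $\|f\|=1$. Since $\Phi_{n,2}\perp\sqrt{d_n}$, Proposition 2 gives $f\perp\sqrt d$. It also gives
$$\lambda_{n,2}=\langle\Phi_{n,2},H_n\Phi_{n,2}\rangle_n\to\langle f,Tf\rangle\quad\text{in probability}.\tag{12}$$
If the limit were $1$, the contraction $T$ would fix $f$, contradicting connectedness. So the limit is less than $1$, and Proposition 11 implies (W). By Proposition 5, the limit equals $\lambda:=\lambda_2$. Thus $f$ maximizes the quadratic form of $T$ on the unit sphere of $(\sqrt d)^\perp$, and $Tf=\lambda f$.

*Simplicity.* For a unit eigenfunction $g$ with eigenvalue $\lambda$, put $\psi_g=\lambda\Lambda(g^2/d)$. Let $\theta_n=\sqrt n(\lambda_{n,2}-\lambda)$, and form $u_n$ and $\rho_n$ from $f$. By symmetry of $H_n$,
$$\theta_n\,\langle a_n\Phi_{n,2},u_n\rangle_n=\sqrt n\,\langle a_n\Phi_{n,2},\rho_n\rangle_n .$$
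The inner product on the left tends to $1$ in probability. Using (a), Propositions 7 and 8, and (9) on the right, we obtain
$$\theta_n=\sqrt nP_n\psi_f+o_P(1).$$
On the other hand, $\lambda<1$ means that $\lambda_{n,2}$ is the largest of the eigenvalues in Proposition 9.2. For every unit eigenfunction $g$, the variational principle therefore gives
$$\theta_n\ge\sqrt nP_n\psi_g+o_P(1).$$
So the centered normal limit of $\sqrt nP_n(\psi_f-\psi_g)$ is non-negative. Its variance must vanish, that is, $\psi_f=\psi_g$ a.e.

This identity says that $T$ fixes the function $(f^2-g^2)/\sqrt d$, which lies in $L_2(P)$ by Proposition 6. That function is orthogonal to $\sqrt d$, so connectedness gives $f^2=g^2$ a.e. If $\lambda$ were not simple, we could apply this to a unit eigenfunction $g\perp f$ and also to $(f+g)/\sqrt2$. We would get $f^2=g^2$ and $fg=0$, and hence $f=0$. This contradiction proves (b).

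*Almost sure convergence.* Sufficiency is part 1 of Theorem 10. Conversely, if (a) holds almost surely, then (b) holds and (12) holds almost surely, with a limit less than $1$. Proposition 11 then implies (S). ∎

## 5 Interpretation of the results

We first look at what the conditions mean for the Gaussian similarity $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$ on a Euclidean space. It is positive everywhere and strictly positive definite. So the standing assumptions of Theorem 12 hold unless $P$ is a point mass.

Let $P=\sum_jw_jP_j$ be a finite mixture of Gaussians $P_j=N(m_j,\Sigma_j)$. The degree function $d^{(j)}$ of $P_j$ is proportional to $\exp(-\frac12(x-m_j)^\top(\Sigma_j+\sigma^2I)^{-1}(x-m_j))$. Since $d\ge w_jd^{(j)}$,
$$\int\frac{dP}d\le\sum_j\int\frac{dP_j}{d^{(j)}}<\infty .$$
Thus (S) holds for every bandwidth, although $\inf d=0$.

On the real line, simplicity of $\lambda_2$ follows from (W) by the classical argument of Gantmacher and Krein. The antisymmetric tensor square of the compact positive operator $T$ has the kernel $\det(h(x_i,y_j))_{i,j\le2}$, which is strictly positive for $x_1<x_2$ and $y_1<y_2$. By the Perron-Frobenius theorem (Reed and Simon, 1978, Theorem XIII.43), its largest eigenvalue $\lambda_1\lambda_2$ is simple, and so $\lambda_2>\lambda_3$. On the line, (W) alone therefore decides about consistency.

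Consider a density $p(x)\propto\exp(-\int_0^{|x|}v(s)\,ds)$ with $v$ positive, continuous and non-decreasing. Then $d$ is even and strictly decreasing in $|x|$. For $x\ge1$ we have
$$c\,p(x)\le d(x)\le C\,p(x)\,e^{\sigma^2v(x)^2/2},\qquad\frac{2p(x)}{\sup v}\le P\big(d\le d(x)\big)\le\frac{2p(x)}{v(x)} .$$
The first lower bound comes from integrating over $[x-1,x]$, and the second from $-p'\le(\sup v)\,p$. Both upper bounds come from $p(y)\le p(x)e^{-v(x)(y-x)}$. Hence (W) holds exactly when $v$ is unbounded. For the Laplace distribution, the second eigenvector has no limit at any bandwidth. For $v(s)=(\log(e+s))^{1/4}$, condition (W) holds while $\int p/d=\infty$. In this case the second eigenvector obeys the central limit theorem although it does not converge almost surely.

We now return to a general $k$ in the setting of Theorem 10. The uniform bound translates directly into a statement about partitions. If we threshold at a level $b$, then asymptotically every sample point with $|\Phi(X_i)-b|>n^{-1/2+\gamma}$ receives the same label as in the limit partition. If $P(|\Phi-b|\le s)=O(s^\tau)$ for some $\tau>0$, Markov's inequality shows that the fraction of differing labels is $O_P(n^{-\tau/2+\gamma})$ for every $\gamma>0$.

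## 6 Discussion

For similarity functions such as the Gaussian kernel, Theorem 12 answers the two questions of the introduction together. The second eigenvector converges in probability exactly when $P(d\le t)=o(t)$ and the second eigenvalue is simple. Whenever it converges, its $L_2(P_n)$ error is of exact order $n^{-1/2}$. Heavier tails can change the constant in this rate or destroy consistency, but they cannot produce a slower rate.

Several questions remain open. Our statements are asymptotic, and the sample size at which they take effect depends on how fast $P(d\le t)/t$ tends to zero. For smooth kernels which are bounded below, the bounds of Zhao et al. (2023) hold at finite $n$ and avoid the factor $n^\gamma$ in the uniform norm. We have not determined the smallest possible factor under (W).

Finally, the necessity proof uses the self-similarities $k(x,x)$. Theorem 10 makes no assumption on them, but we do not know the exact condition for consistency when the diagonal of the similarity matrix is zero.

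## Bibliography

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Applied and Computational Harmonic Analysis*, 60:123–175, 2022.

P. Diao, D. Guillot, A. Khare, and B. Rajaratnam. Model-free consistency of graph partitioning. arXiv:1608.03860, 2016.

M. Dias. Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355, 2026.

J. Hladký and G. Viswanathan. Connectivity of inhomogeneous random graphs II. Preprint, 2023.

V. Koltchinskii. Asymptotics of spectral projections of some random matrices approximating integral operators. *Progress in Probability*, 43, 1998.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6(1):113–167, 2000.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, Berlin, 1991.

C. Li, N. García Trillos, H. Li, and L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803, 2025.

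M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, New York, 1978.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934, 2010.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

G. Schiebinger, M. J. Wainwright, and B. Yu. The geometry of kernelized spectral clustering. *Annals of Statistics*, 43(2):819–846, 2015.

M. Tang and C. E. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Annals of Statistics*, 46(5):2360–2415, 2018.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 36(2):555–586, 2008.

U. von Luxburg, O. Bousquet, and M. Belkin. On the convergence of spectral clustering on random samples: the normalized case. In *Proceedings of the 17th Annual Conference on Learning Theory*. Springer, 2004.

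Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *Advances in Neural Information Processing Systems 31*, 2018.

R. Zhao, S. Xue, and Y. Sun. On uniform consistency of spectral embeddings. arXiv:2304.12551, 2023.
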